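\documentclass[10pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\def\R{\mathbb R}\def\Z{\mathbb Z}\def\E{\mathbb E}\def\bS{\mathbb S}
\def\sU{\mathscr U}\def\cJ{\mathcal J}\def\cK{\mathcal K}
\def\e{\varepsilon}\def\one{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\bf Singular Volterra Integral Equations\\ and the Size of Complete Multiplier Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} Lin and Yong obtained a Pontryagin maximum principle for singular Volterra integral equations with costs charged at finitely many instants. Their condition is necessary for optimality, and we ask what it takes to make it sufficient. We study multiplier rules that may depend on the state equation but not on the cost. A rule is complete if it is necessary for optimality and sufficient for $\e$-optimality, for all instant costs of total Lipschitz constant at most one. For the scalar Abel equation of any fixed order $\beta\in(0,1)$, with controls in $\{0,1\}$, the smallest complete rule has size $\exp(\Theta(\log^3(1/\e)))$. This is so whether the multipliers are nonnegative numbers or form a positive semidefinite matrix, and no complexity hypothesis is used. The upper bound holds for fractional equations of fixed dimension with a bounded Lipschitz generator. Polynomial size is enough when $\beta=1$, and for the Abel equation with convex costs. In the wider class of Lin and Yong, a scalar linear equation can require size $\exp(\e^{-c})$.

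\section{Introduction.}

Let $\beta\in(0,1)$. We study the controlled singular Volterra integral equation
\begin{equation}\label{state}
y(t)=\int_0^t\frac{f(t,s,y(s),u(s))}{(t-s)^{1-\beta}}\,ds,\qquad t\in[0,1].
\end{equation}
The {\it state} $y(\cdot)$ takes values in $\R^n$. The {\it control} $u(\cdot)$ belongs to the set $\sU$ of measurable maps from $[0,1]$ into a separable metric space $U$. The cost is a sum of {\it instant costs},
\begin{equation}\label{cost}
J(u)=\sum_{j=1}^m h^j(y(t_j)),\qquad 0<t_1<\cdots<t_m\le1,\quad h^j\in C^1(\R^n),\quad\sum_{j=1}^m\|h^j_y\|_\infty\le1.
\end{equation}
Let $\cJ$ be the set of all such costs, with any $m$ and any instants. The simplest example of \eqref{state} is the {\it Abel equation}
\begin{equation}\label{abel}
y(t)=\int_0^t\frac{u(s)}{(t-s)^{1-\beta}}\,ds,\qquad U=\{0,1\}.
\end{equation}

Lin--Yong \cite{LY} proved a maximum principle for problems of this type without assuming $U$ convex. State constraints were treated by Moon \cite{Moon}, second order necessary conditions by Gasimov--Mahmudov \cite{GM}, and linear quadratic problems by Han--Lin--Yong \cite{HLY}. For ordinary differential equations, global optimality in nonconvex problems can be characterized by verification functions, or by linear and semidefinite programs; see Vinter \cite{Vinter} and Lasserre--Henrion--Prieur--Tr\'elat \cite{LHPT}. For equations with memory, dynamic programming was developed by Belbas \cite{Belbas}, at a cost exponential in the number of time steps, and by Gomoyunov \cite{Gom}, on a space of paths. It is therefore natural to ask how much must be added to the maximum principle to make it sufficient.

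To formulate the question, let $(y^*,u^*)$ be an optimal pair for \eqref{abel}, and put
$$\pi(s)=\sum_{j:\,t_j>s}h^j_y(y^*(t_j))(t_j-s)^{\beta-1}.$$
The maximum principle says that $u^*=0$ almost everywhere on $\{\pi>0\}$ and $u^*=1$ almost everywhere on $\{\pi<0\}$. Hence, for every control $u$,
\begin{equation}\label{pmp}
J(u)-J(u^*)=\int_0^1\big[\pi^+u+\pi^-(1-u)\big]ds+\sum_{j=1}^mB_j(y(t_j)),
\end{equation}
where $B_j$ is $h^j$ minus its tangent line at $y^*(t_j)$. If the $h^j$ are convex, all terms are nonnegative, and \eqref{pmp} proves that $u^*$ is optimal. Verification theorems and completion of squares work in the same way: they pair nonnegative multipliers, which depend on the cost, with nonnegative functionals of the control. We allow arbitrary functionals. Let $\bS^r_+$ be the cone of positive semidefinite $r\times r$ matrices.

\begin{definition}\label{rule}
Fix the state equation. A {\it multiplier rule of size $r$} is any map $E:\sU\to\bS^r_+$. It is {\it $\e$-complete} if for every $J\in\cJ$ there is a {\it multiplier} $\Lambda\in\bS^r_+$ such that
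\begin{equation}\label{cert}
\big|J(u)-\inf J-\tr(\Lambda E(u))\big|\le\e,\qquad\forall u\in\sU.
\end{equation}
The least size of an $\e$-complete rule is $r(\e)$. The least size with diagonal $E$, that is, with scalar multipliers, is $r_+(\e)$. Clearly $r(\e)\le r_+(\e)$.
\end{definition}

Consider the condition on $u^*$ that \eqref{cert} hold for some $\Lambda\in\bS^r_+$ with $J(u^*)$ in place of $\inf J$. It always implies that $u^*$ is $\e$-optimal. For a complete rule it is also necessary for optimality. Our main result is that, for the Abel equation and all small $\e$,
\begin{equation}\label{mainest}
\exp\big(c\log^3(1/\e)\big)\le r(\e)\le r_+(\e)\le\exp\big(C\log^3(1/\e)\big),
\end{equation}
where $c,C>0$ depend only on $\beta$. For convex costs, the maximum principle gives a rule of polynomial size. For $\beta=1$, polynomial size is enough for all costs. By \eqref{mainest}, no rule of polynomial size covers all costs when $\beta<1$, and matrix multipliers do not lower the exponent $3$. We also construct a scalar linear equation \eqref{state}, with a generator depending on $t$, for which $r(\e)\ge\exp(\e^{-c})$.

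Definition \ref{rule} is an approximate form of the cone factorizations of Yannakakis \cite{Yan} and Gouveia--Parrilo--Thomas \cite{GPT}; see also Braun--Fiorini--Pokutta--Steurer \cite{BFPS}. We use a matrix that Lee--Raghavendra--Steurer \cite{LRS}, building on Grigoriev \cite{Gri}, showed to have no small factorization. The main work is to find a sufficiently large copy of that matrix inside the fixed equation \eqref{abel}. It is known that the Abel kernel is approximated by $O(\log^2(1/\e))$ exponentials \cite{JZZZ}, and Song \cite{Song} gives lower bounds for approximating fractional memory by exponential modes. Such results concern linear models and do not restrict arbitrary rules. We show that the Abel equation, observed with $O(b)$ digits, can hold and repeatedly deliver a number of bits of order $b^3$. The stored bits are read and written again in cycles, an idea taken from the delay line memories of early computers \cite{Eck}. The upper bound in \eqref{mainest} is ordinary dynamic programming combined with an entropy estimate.

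Section 2 contains the matrix estimate and a recovery lemma for convolution kernels. Section 3 carries out the construction for the state equation. The bounds on multiplier rules are proved in Section 4, and Section 5 discusses their scope.

\section{Preliminary}

The positive constants $c,C$, and those implied by $O(\cdot)$, may change from line to line. They depend only on $\beta$ unless stated otherwise. An expectation over a finite set is the uniform average. For odd $d\ge3$, let
$$g_d(z)=\frac{(z_1+\cdots+z_d)^2-1}{d^2}\in[0,1-d^{-2}],\qquad z\in\{-1,1\}^d.$$

We recall a theorem of Grigoriev \cite{Gri}; see also \cite[Section 5]{LRS}. Given a function on $\{-1,1\}^d$, average it over the points with exactly $w$ coordinates equal to $1$, for $w=0,\dots,d$. Interpolate these averages by a polynomial in $w$ of degree at most $d$, and evaluate at $w=d/2$. The theorem states that this linear functional is nonnegative on $q^2$ for every polynomial $q(z)$ of degree less than $d/2$.

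The functional takes the value $-d^{-2}$ on $g_d$. By Lagrange's formula, its density with respect to the uniform measure has modulus
$$\frac{2^d}{d!}\prod_{0\le i\le d,\ i\ne w}\Big|\frac d2-i\Big|\le\frac{d!!}{(d-1)!!}\le d.$$
Dividing the density by $d^2$ gives the following.

\begin{lemma}\label{grig}
For odd $d\ge3$ there is $\Psi:\{-1,1\}^d\to[-1,1]$ such that $\E[\Psi g_d]=-d^{-4}$, and $\E[\Psi q^2]\ge0$ whenever $\deg q<d/2$.
\end{lemma}

For a finite set $\Omega$, let $X$ be the set of maps $x:\{1,\dots,d\}\times\Omega\to\{-1,1\}$. For $x\in X$ and $\alpha\in\Omega^d$, write $x_\alpha=(x(1,\alpha_1),\dots,x(d,\alpha_d))$. The next lemma is a version of the main estimate of \cite{LRS}. We include a short form of their argument, since we need both an error term and uniformity in $d$.

\begin{lemma}\label{lrs}
Let $d\ge3$ be odd, and let $|\Omega|\ge d^{20}$ exceed a suitable absolute constant. If $P_\alpha,Q_x\in\bS^r_+$ satisfy
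$$|\tr(P_\alpha Q_x)-g_d(x_\alpha)|\le\tfrac12d^{-4},\qquad\forall\alpha\in\Omega^d,\ x\in X,$$
then $r\ge|\Omega|^{d/4}$.
\end{lemma}

\begin{proof}
After compressing to a subspace, we may assume that the ranges of the $P_\alpha$ span $\R^r$. Let $P_*$ maximize the determinant on their convex hull. Differentiation gives $\tr(P_*^{-1}P_\alpha)\le r$, so $P_\alpha\preceq rP_*$. Apply a congruence to the $P_\alpha$, and the inverse adjoint congruence to the $Q_x$, so that $P_*+\E_\alpha P_\alpha=I$. Since $\tr(P_\alpha Q_x)\le1$, we then have
$$\E_\alpha P_\alpha\preceq I,\qquad P_\alpha\preceq rI,\qquad\tr Q_x\le2.$$

Put $\theta=d^{-4}/8$ and $F(x)=\E_\alpha[\Psi(x_\alpha)P_\alpha]$. Then $-I\preceq F(x)\preceq I$, and the entries of $F$ have degree at most $d$ in $x$. By Lemma \ref{grig}, $\E_x\tr(F(x)Q_x)\le-4\theta$. This trace is always at least $-2$, and it is at least $-2\theta$ if $F(x)\succeq-\theta I$. Hence $F(x)$ has an eigenvalue below $-\theta$ with probability at least $\theta$. Define
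$$p=\Big\lceil\frac2\theta\log\frac{8r}{\theta^2}\Big\rceil,\qquad B(x)=\Big(\frac{I-F(x)}{1+\theta}\Big)^p,\qquad Z=\E_x\tr B(x)^2\ge\theta.$$
For $|\lambda|\le1$ we have $(\lambda+\frac\theta2)(\frac{1-\lambda}{1+\theta})^{2p}\le2e^{-p\theta/2}$. Therefore
\begin{equation}\label{neg}
\E_x\tr(FB^2)\le-\tfrac12\theta Z+2re^{-p\theta/2}\le-\tfrac14\theta Z.
\end{equation}

Expand $B$ in multilinear monomials, each of degree at most $pd$. Write $B=B'_\alpha+B''_\alpha$, where $B''_\alpha$ collects the monomials containing more than $d/2$ of the variables in $x_\alpha$. Let $|\cdot|$ be the Frobenius norm and $\|G\|_\alpha^2=\E_x|P_\alpha^{1/2}G(x)|^2$. Lemma \ref{grig}, applied with the other variables fixed, gives $\E_x[\Psi(x_\alpha)|P_\alpha^{1/2}B'_\alpha|^2]\ge0$. By Parseval's identity, $\|B'_\alpha\|_\alpha\le\|B\|_\alpha$. Thus
$$\E_x\big[\Psi(x_\alpha)|P_\alpha^{1/2}B|^2\big]\ge-2\|B''_\alpha\|_\alpha\|B\|_\alpha.$$
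The average of the left side over $\alpha$ is $\E_x\tr(FB^2)$. A fixed monomial belongs to $B''_\alpha$ for at most a fraction $(4pd/|\Omega|)^{d/2}$ of all $\alpha$. Consequently,
$$\E_\alpha\|B\|_\alpha^2\le Z,\qquad\E_\alpha\|B''_\alpha\|_\alpha^2\le r(4pd/|\Omega|)^{d/2}Z.$$
With \eqref{neg} and the Cauchy--Schwarz inequality, this gives
$$r\ge(\theta/8)^2\big(|\Omega|/(4pd)\big)^{d/2}.$$
If $r<|\Omega|^{d/4}$, then $p\le Cd^5\log|\Omega|$, and we obtain $|\Omega|^{1/2}\le Cd^6\log|\Omega|$ with an absolute constant $C$. This is false for large $|\Omega|\ge d^{20}$.
\end{proof}

Next we turn to convolutions of sequences on $\Z$. Let $b\ge2$ be an integer. For $M\ge1$, let $\cK_M$ consist of the sequences $k$ with $k(t)=0$ for $t\le0$, $k(1)\le1$, and
$$k(t)=\int_0^\infty e^{-\lambda t}\vartheta(\lambda)\,d\lambda\quad(t\ge1),\qquad\vartheta\ge0,\qquad\vartheta\ge M4^{-b}\ \text{ on }(0,1].$$
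In particular, $0\le k\le1$. For an integer $\ell\ge1$, put
$$\chi_\ell=\frac1\ell\one_{\{0,\dots,\ell-1\}},\qquad\nabla_\ell=\frac12\big(\one_{\{0\}}-\one_{\{\ell\}}\big),\qquad\phi_\ell=(\chi_\ell*\nabla_\ell)^{*b}.$$
Then $\phi_\ell$ is supported in $[0,2b\ell)$, and
\begin{equation}\label{filt1}
\|\phi_\ell\|_1\le1,\qquad\sum_{i\in\Z}|\phi_\ell(t-i\ell)|\le\frac1\ell.
\end{equation}
For $\ell\le\ell'$ we have $\|\nabla_\ell*\chi_{\ell'}\|_1=\ell/\ell'$, and hence
\begin{equation}\label{filt2}
\|\phi_\ell*\phi_{\ell'}\|_1\le\|\phi_\ell*\chi_{\ell'}^{*b}\|_1\le(\ell/\ell')^b.
\end{equation}
So signals sent at different scales hardly interfere. The following lemma recovers a recent coefficient of a signal at one scale, whatever the older coefficients are.

\begin{lemma}\label{recover}
There are absolute integers $\kappa,A\ge1$ with the following property. Let $k\in\cK_1$, let $\ell\le2^b$ be a positive multiple of $\kappa$, and put $\Phi=\phi_\ell*\phi_\ell*k$. For each integer $0\le j_0\le128b$ there is a sequence $\psi$ supported in $[0,b\ell]$ such that
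$$\|\psi\|_1\le2^{Ab},\qquad\sum_{j\ge0}\Big|\sum_s\psi(s)\Phi(4b\ell+j\ell+s)-\one_{\{j_0\}}(j)\Big|\le4^{-b}.$$
\end{lemma}

\begin{proof}
Put $x=e^{-\lambda\ell}$ and $\widehat\chi(\lambda)=\sum_s\chi_\ell(s)e^{\lambda s}$. For integers $t\ge0$,
$$\Phi(4b\ell+t)=\int_0^\infty e^{-\lambda t}\Big(\frac{x\widehat\chi(\lambda)(1-x)}2\Big)^{2b}\vartheta(\lambda)\,d\lambda\equiv\int_0^1x^{t/\ell}\,d\nu(x).$$
Since $x\le x\widehat\chi(\lambda)\le e^{-\lambda}$, there is a measure $\nu_0$ of mass $k(1)\le1$ such that
\begin{equation}\label{nu}
d\nu\le(1-x)^{2b}d\nu_0,\qquad d\nu\ge8^{-b}\Big(\frac{x(1-x)}2\Big)^{2b}dx\ \text{ on }[e^{-\ell},1].
\end{equation}
We claim that $\kappa$ and $A$ can be chosen so that, for every real polynomial $G(x)=\sum a_jx^j$ with all $|a_j|\le1$,
\begin{equation}\label{claim}
\max_{0\le i\le\kappa b}\Big|\int x^{i/\kappa}G\,d\nu\Big|\le2^{-Ab}\quad\Longrightarrow\quad|a_{j_0}|\le4^{-b}.
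\end{equation}

Expansion in Legendre polynomials gives an absolute $C_0\ge1$ such that the coefficients of a polynomial of degree less than $N$ are bounded by $C_0^N$ times its $L^2(1,2)$ norm. Let $\varrho=1/(4C_0)$. Applying this to the first $N>j_0$ terms of $G(\varrho z)$, and bounding the remaining terms by $2(2\varrho)^N$, we get
$$|a_{j_0}|\varrho^{j_0}\le C_0^N\varrho^{-1/2}\|G\|_{L^2(\varrho,2\varrho)}+2^{1-N}.$$
Take $N$ to be a large absolute multiple of $b$, and require $\kappa\ge\log(1/\varrho)$. By the lower bound in \eqref{nu}, there is an absolute $\gamma\in(0,1)$, independent of $\kappa$, such that $\int G^2d\nu\le3\gamma^b$ implies $|a_{j_0}|\le4^{-b}$.

Fix an integer $q\ge1/\gamma$. Since $|G(x)|\le(1-x)^{-1}$, the upper bound in \eqref{nu} gives $\int|G|\,d\nu\le1$ and
\begin{equation}\label{G2}
\int G^2d\nu\le\sum_{j<qb}\Big|\int x^jG\,d\nu\Big|+\max_{0\le x\le1}x^{qb}(1-x)^{2b-2}.
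\end{equation}
The maximum is at most $q^{-b}\le\gamma^b$. For the sum we use the approximation of monomials due to Newman--Rivlin \cite{NR}, in the probabilistic form of \cite{SV}. If $S_i$ is a simple random walk and $T_i$ are the Chebyshev polynomials, then $z^{\kappa j}=\E\,T_{|S_{\kappa j}|}(z)$. Discard the event $|S_{\kappa j}|>\kappa b$. For $j<qb$, Hoeffding's inequality bounds the error on $[0,1]$ by $2e^{-\kappa b/(2q)}$. What remains is a polynomial of degree at most $\kappa b$, and the moduli of its coefficients have sum at most $3^{\kappa b}$. With $z=x^{1/\kappa}$, the hypothesis of \eqref{claim} bounds the sum in \eqref{G2} by
$$2qb\,e^{-\kappa b/(2q)}+qb\,3^{\kappa b}2^{-Ab}.$$
Choose first $\kappa$ and then $A$ so that both terms are at most $\gamma^b$ for all $b\ge2$. This proves \eqref{claim}.

By homogeneity, every polynomial $G$ satisfies
$$|a_{j_0}|\le4^{-b}\max\Big\{\max_j|a_j|,\ 2^{Ab}\max_{i\le\kappa b}\Big|\int x^{i/\kappa}G\,d\nu\Big|\Big\}.$$
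The Hahn--Banach theorem now gives numbers $e_j,c_i$, independent of $G$, with
$$a_{j_0}=\sum_je_ja_j+\sum_{i=0}^{\kappa b}c_i\int x^{i/\kappa}G\,d\nu,\qquad\sum_j|e_j|+2^{-Ab}\sum_i|c_i|\le4^{-b}.$$
Set $\psi(i\ell/\kappa)=c_i$, and $\psi=0$ elsewhere. Taking $G=x^j$ gives the conclusion.
\end{proof}

\section{State Equation}

In this section we construct instant costs that force a trajectory of \eqref{abel} to choose some $\alpha\in\Omega^d$ and later display every pair $(\alpha_i,\alpha_j)$. Throughout, $b$ is sufficiently large in terms of $\beta$, and
$$W=A+8,\qquad R=\kappa2^W,\qquad\Omega=\{0,1\}^b.$$
We let $d$ be the largest odd integer not exceeding $b^2/(4\log_2R)$.

\subsection{Storing bits in the kernel}

We first work in discrete time and allow an auxiliary memory, which will be removed in stages.

A {\it machine} has some {\it internal bits} and four {\it ports}. The input and output ports hold numbers in $2^{-Wb}\Z\cap[-4^b,4^b]$, and use at most $(W+3)b$ bits each. The choice port holds an element of $\Omega$, and the display port an element of $\Omega^2$. Everything is initially zero. A {\it gate} replaces the contents of at most $3Wb$ specified bits, internal or not, by an arbitrary function of those contents. Step $t=0,1,\dots$ consists of the following operations.

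\begin{enumerate}
\item The input port receives a number $z(t)$, and the choice port receives $\omega(t)\in\Omega$.
\item A list of at most $b^3$ gates is executed. The list depends only on $t$.
\item The machine emits $v(t)$, the content of the output port truncated to $[-1,1]$.
\end{enumerate}

All these sequences are extended by zero to negative times.

\begin{definition}
An {\it $(N,M,\delta)$-machine for $k$} has at most $N$ internal bits, runs for $M$ steps, and has the following property. There are distinct steps $\sigma_1,\dots,\sigma_d$, and steps $\tau_{ij}$ for $1\le i,j\le d$, such that in every run with
\begin{equation}\label{adm}
|z(t)-(k*v)(t)|\le\delta,\qquad0\le t<M,
\end{equation}
the display at the end of step $\tau_{ij}$ is $(\omega(\sigma_i),\omega(\sigma_j))$.
\end{definition}

Note that $(k*v)(t)$ involves only emissions before step $t$. The next lemma trades internal bits for running time.

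\begin{lemma}\label{halve}
There is an absolute constant $C_1\ge1$ with the following property. Suppose that
$$C_1b\le N\le b^3,\qquad2^{-(A+3)b}\le\delta\le2^{-(A+2)b}.$$
Put $K=\lceil N/b^2\rceil$ and $L=b^5R^{K+1}$, and suppose $LM\le2^b$. If every kernel in $\cK_M$ has an $(N,M,\delta)$-machine, then every kernel in $\cK_{LM}$ has an $(N/2,LM,\delta/2)$-machine.
\end{lemma}

\begin{proof}
{\it Step 1. The machine to be simulated.} Let $k\in\cK_{LM}$ have density $\vartheta$. Put $H=R^{K+1}$, $\chi=\chi_H^{*b}$, and
$$k'(t)=(\chi*\chi*k)(Lt-L+2bH).$$
Since $\chi$ is a probability distribution on $[0,bH)$, we have $k'(t)=\E\,k(Lt-\zeta)$ for a random integer $\zeta\in[0,L)$. Thus $k'$ vanishes for $t\le0$, satisfies $k'(1)\le1$, and has density $L^{-1}\vartheta(\lambda/L)\E e^{\lambda\zeta/L}$. Hence $k'\in\cK_M$.

Take an $(N,M,\delta)$-machine for $k'$ and call it the {\it guest}. We construct a {\it host} that simulates step $\tau$ of the guest during its own steps $\tau L\le t<(\tau+1)L$. The host keeps the guest's ports among its internal bits. It keeps the guest's internal bits in the kernel.

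\medskip
{\it Step 2. Writing.} Arrange the guest's internal bits in $\lceil N/(16b)\rceil$ {\it lanes}. Each lane consists of $16$ {\it words} of $b$ bits, and we regard a word as a number in $2^{-b}\Z\cap[0,1)$. Label the lanes by distinct pairs
$$(\ell,i),\qquad\ell\in\{R,R^2,\dots,R^K\},\quad0\le i<b.$$
For each lane the host has a {\it register} of $b$ bits and an {\it accumulator} of $3b$ bits. The accumulator holds an element of $8^{-b}\Z/\Z$.

For a lane $(\ell,i)$, {\it slot} $p$ consists of the steps $8b\ell p\le t<8b\ell(p+1)$. At the start of a slot the host rounds the accumulator to the nearest element of $2^{-b}\Z/\Z$, loads the result into the register, and clears the accumulator. It may at once alter some bits of the register, as prescribed in Step 4. The register then stays unchanged for the rest of the slot. Denote its value by $a_\ell((8bp+i)\ell)$. Set $a_\ell=0$ at all other points and outside $[0,LM)$.

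Let $w(\tau)$ be the guest's emission. Let $\widetilde w$ equal $w(\tau)$ at the point $(\tau+1)L-bH$, for $0\le\tau<M$, and zero elsewhere. The host emits
\begin{equation}\label{emit}
v=\sum_\ell\phi_\ell*a_\ell+\chi*\widetilde w+e\quad\text{on }[0,LM),\qquad|e|\le b^32^{-Wb},
\end{equation}
where $e$ is a rounding error. Indeed, at a given step each lane contributes at most one term, which is a known multiple of its current register. The guest contributes at most one more. The host clears its output port and adds these terms one at a time, rounding each. By \eqref{filt1}, their moduli have sum at most $1/(R-1)$, so there is no truncation or overflow.

Consider a run of the host with $|z-k*v|\le\delta/2$. Each of $k*a_\ell$ and $k*\widetilde w$ is bounded by $LM\le2^b$, whatever the stored values are. Also $2^b(KR^{-b}+b^32^{-Wb})\le\delta/4$. Thus \eqref{filt2} and \eqref{emit} give, on $[0,LM)$,
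\begin{equation}\label{sep}
|\phi_\ell*z-\phi_\ell*\phi_\ell*k*a_\ell|\le\tfrac34\delta,\qquad|\chi*z-\chi*\chi*k*\widetilde w|\le\tfrac34\delta.
\end{equation}

\medskip
{\it Step 3. Reading.} For the lane $(\ell,i)$, take $\Phi$ and $\psi$ from Lemma \ref{recover} with $j_0=121b-1-i$. Put $t_p=(8bp+5b-1)\ell$. For $0\le s\le b\ell$,
$$(\Phi*a_\ell)(t_p+s)=\sum_{j\ge0}a_\ell\big((8bp+b-1-j)\ell\big)\Phi(4b\ell+j\ell+s).$$
The coefficient with $j=j_0$ is the value held by this lane's register in slot $p-15$, or zero if $p<15$. By Lemma \ref{recover} and \eqref{sep}, the number
\begin{equation}\label{read}
\sum_s\psi(s)(\phi_\ell*z)(t_p+s)
\end{equation}
differs from that value by at most $4^{-b}+2^{Ab}\delta\le2\cdot4^{-b}$.

Now \eqref{read} is a fixed linear combination of the inputs received in slot $p$. As each input arrives, one gate rounds the corresponding term and adds it to the accumulator modulo $1$. The total rounding error is at most $2^b8^{-b}$. Since $3\cdot4^{-b}<2^{-b-1}$, the value from slot $p-15$ is loaded exactly at the start of slot $p+1$.

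Each lane therefore circulates $16$ words without error, and they are initially zero. Every word is loaded once in any $128b\ell\le bH$ consecutive steps, at times known in advance.

\medskip
{\it Step 4. One step of the guest.} At step $\tau L$ the host copies its choice port to that of the guest, and clears the guest's input port. During the next $bH$ steps it accumulates $(\chi*z)(\tau L+bH)$ in that input port. There is no overflow, because $|z|\le2^b+1$. The rounding error is at most $2^{b-Wb}\le\delta/4$. By the definition of $k'$,
$$(\chi*\chi*k*\widetilde w)(\tau L+bH)=(k'*w)(\tau).$$
Hence \eqref{sep} shows that the guest's run satisfies \eqref{adm}, with $k'$ and $w$ in place of $k$ and $v$.

The host then executes the guest's gates in order, using a buffer of $3Wb$ bits. For each gate it spends $bH$ steps copying the required internal bits to the buffer, as their words are loaded. It applies the gate to the buffer and the guest's ports. It then spends $bH$ steps copying the bits back, as their words are loaded again. Since $2bH+1+2b^4H\le L$, all gates are finished before step $(\tau+1)L-bH$, when $w(\tau)$ is first needed in \eqref{emit}. At step $(\tau+1)L-1$ the host copies the guest's display to its own. Its distinguished steps are thus $L\sigma_i$ and $L\tau_{ij}+L-1$.

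\medskip
{\it Step 5. Counting.} The schedule above depends only on $t$. Each host step uses $O(b^2)$ gates. Each gate either is a gate of the guest or acts on at most $2(W+3)b\le3Wb$ bits. The host has $4b\lceil N/(16b)\rceil+O(Wb)$ internal bits. This is at most $N/2$ if $C_1$ is large enough.
\end{proof}

\begin{corollary}\label{small}
There is $M\le2^b$ such that every $k\in\cK_{2^b}$ has a $(C_1b,M,2^{-(A+3)b})$-machine.
\end{corollary}

\begin{proof}
Every kernel has a $(db,d+d^2,2^{-(A+2)b})$-machine: it ignores its input, stores $d$ choices, and displays the pairs. Apply Lemma \ref{halve} until fewer than $C_1b$ internal bits remain. This takes at most $3\log_2b$ applications, so the tolerance stays above $2^{-(A+3)b}$. The successive values of $N$ have sum at most $2db$. Hence the number of steps never exceeds
$$(d+d^2)(b^5R^2)^{3\log_2b}R^{2d/b}\le2^{b/2+O(\log^2b)}\le2^b,$$
and every application is legitimate.
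\end{proof}

\subsection{A feedback without memory}

Let $k_0(t)=t^{\beta-1}$ for integers $t\ge1$, and $k_0(t)=0$ for $t\le0$. We now carry the remaining $O(b)$ bits in the leading digits of the signal.

\begin{proposition}\label{feedback}
There exist an integer $S\in[2^b,2^{Cb}]$, maps
$$F_t:\Z\times\Omega\to\{-S,\dots,S\}\quad(0\le t<S),\qquad\mathcal D:\Z\to\Omega^2,$$
and times $\sigma_i,\tau_{ij}\in\{0,\dots,S-1\}$, with the $\sigma_i$ distinct, having the following property. If $V,Z$ are integer sequences, $V$ vanishes at negative times, and
\begin{equation}\label{loop}
V(t)=F_t(Z(t),\omega(t)),\qquad|Z(t)-(k_0*V)(t)|\le4,\qquad0\le t<S,
\end{equation}
then $\mathcal D(V(\tau_{ij}))=(\omega(\sigma_i),\omega(\sigma_j))$ for all $i,j$.
\end{proposition}

\begin{proof}
The machines of Corollary \ref{small} have at most $C_2b$ bits including their ports, where $C_2$ is absolute. Let $D=C_3b$, with a large integer $C_3$ to be chosen, and let $P=2D+1$. The kernel $k(t)=k_0(Pt)$ has density $P^{\beta-1}\lambda^{-\beta}/\Gamma(1-\beta)$, so it lies in $\cK_{2^b}$ for large $b$. Take the corresponding machine, with $M$ steps and $\delta=2^{-(A+3)b}$. Encode its whole content at the end of step $\tau$ by an integer $q_\tau\in[0,2^{C_2b})$, with $q_{-1}=0$. Note that $q_\tau$ determines $v(\tau)$ and the display.

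Let $\Theta=k_0*(\one_{\{0\}}-\one_{\{1\}})^{*D}$. For $t\ge1$ we have $k_0(t)=\int_0^1x^{t-1}d\nu$, where now $d\nu=(\log\frac1x)^{-\beta}dx/\Gamma(1-\beta)$ is a probability measure. For $t>D$ it follows that $|\Theta(t)|=\int x^{t-1-D}(1-x)^Dd\nu$. Since $x(1-x)\le\frac14$ and $x^3(1-x)\le\frac19$,
\begin{equation}\label{theta1}
|\Theta(P)|\ge c5^{-D},\qquad|\Theta(t)|\le4^{-D}\ \ (t\ge P),\qquad|\Theta(t)|\le9^{-D}\ \ (t\ge2P).
\end{equation}
For $1\le t\le D$, the number $(-1)^{t-1}\Theta(t)$ is the $\nu$-integral of the coefficient of $z^{t-1}$ in
$$\frac{(1+z)^D}{1+xz}=\sum_{i=0}^{D-1}(1-x)^iz^i(1+z)^{D-1-i}+\frac{(1-x)^Dz^D}{1+xz}.$$
That coefficient is at least $(1-x)^{t-1}$. Hence
\begin{equation}\label{theta2}
|\Theta(t)|\ge c2^{-D},\qquad1\le t\le D.
\end{equation}

We wish to generate the sequence
\begin{equation}\label{V}
\bar V(\tau P+j)=7^Dq_\tau(-1)^j\binom Dj+v(\tau)\one_{\{0\}}(j),\qquad0\le\tau<M,\quad0\le j<P.
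\end{equation}
Suppose it has been generated before time $t$. Then
$$(k_0*\bar V)(t)=7^D\sum_{\tau P<t}q_\tau\Theta(t-\tau P)+\sum_{\tau P<t}v(\tau)k_0(t-\tau P).$$
Let $\bar Z$ be any number within $\delta/4$ of this value. We show that the next term can be computed from $t$, $\bar Z$ and $\omega(t)$ alone, if $C_3$ is large enough.

First let $t=\tau P$. By \eqref{theta1},
$$|\bar Z-7^Dq_{\tau-1}\Theta(P)-(k*v)(\tau)|\le\delta/4+2^{(C_2+1)b}(7/9)^D\le\delta/2.$$
Here $|k*v|\le2^b$, while $7^D|\Theta(P)|\ge c(7/5)^D>2(2^b+1)$. So $q_{\tau-1}$ is the integer nearest to $\bar Z/(7^D\Theta(P))$. Rounding $\bar Z-7^Dq_{\tau-1}\Theta(P)$ to $2^{-Wb}\Z$ gives an input $z(\tau)$ that satisfies \eqref{adm}. One step of the machine, with this input and the choice $\omega(t)$, gives $q_\tau$ and hence $\bar V(t)$.

Next let $t=\tau P+j$ with $1\le j\le D$. By \eqref{theta1} and \eqref{theta2},
$$|\bar Z-7^Dq_\tau\Theta(j)|\le2^{(C_2+1)b}(7/4)^D+2^b+1<\tfrac12\,7^D|\Theta(j)|.$$
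Again $\bar Z$ determines $q_\tau$ and $\bar V(t)$. For $D<j<P$ the required value is zero.

Finally, put $V=2^{Wb}\bar V$, which is integer valued, and $Z=2^{Wb}\bar Z$. The tolerance becomes $2^{Wb}\delta/4\ge4$. Take an integer $S\in[2^b,2^{Cb}]$ that exceeds $MP$ and all possible values of $|V|$. The computations above define $F_t$. We set $F_t=0$ for $t\ge MP$, and whenever a decoded value is out of range. By induction, \eqref{loop} implies \eqref{V} for a run satisfying \eqref{adm}. Since $V(\tau P+1)=-2^{Wb}7^DDq_\tau$, a fixed map $\mathcal D$ reads the display from this value. Replace the machine's steps $\sigma_i,\tau_{ij}$ by $P\sigma_i$ and $P\tau_{ij}+1$.
\end{proof}

\subsection{Enforcing the feedback by instant costs}

We return to \eqref{abel}. Recall the notation $X$ and $x_\alpha$ from Section 2.

\begin{proposition}\label{embed}
For the Abel equation there exist controls $u_\alpha$ $(\alpha\in\Omega^d)$, functionals $I_x:\sU\to[0,\infty)$ and costs $J_x\in\cJ$ $(x\in X)$, and a number $G\in[1,2^{Cb}]$, such that
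$$I_x(u_\alpha)=g_d(x_\alpha),\qquad\sup_{u\in\sU}|I_x(u)-GJ_x(u)|\le\tfrac18d^{-4}.$$
\end{proposition}

\begin{proof}
Take $S$ from Proposition \ref{feedback}. We work on $[0,S]$, since stretching time by $S$ only multiplies the state by $S^\beta$. Define
$$\rho_i=S^{-4i/(1-\beta)}\ \ (i=1,2),\qquad\Delta=\rho_2^2S^{-4},\qquad\mu=\frac\Delta{2S},\qquad\eta=\Delta(\mu S^{-2})^{1/\beta}.$$
All these numbers are at least $S^{-C}$. Let $\mathcal W=\bigcup_{t=0}^{S-1}[t,t+\Delta]$. For integers $0\le t<S$, put
$$\Pi_0(u)=\frac1\eta\int_0^S\dist(s,\mathcal W)u(s)\,ds,\qquad Y_i(t)=\frac{y(t+\rho_i)}\mu-S\Big(S^{4i}+\sum_{l=1}^tk_0(l)\Big).$$

{\it Step 1. The observations.} Suppose $\Pi_0(u)\le1$. Define $\widetilde V(t)$ by requiring that the integral of $u$ over $[t-\Delta,t+2\Delta]\cap[0,S]$ equal $\mu(S+\widetilde V(t))$. Then $|\widetilde V|\le5S$. Outside these intervals, $u=1$ on a set of measure at most $\eta/\Delta$. That set contributes at most $(\eta/\Delta)^\beta/\beta=\mu S^{-2}/\beta$ to any value of $y$.

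On the interval around $t$, the kernel $(t+\rho_i-s)^{\beta-1}$ equals $S^{4i}+O(\Delta\rho_i^{-2})$. On the interval around $t'<t$, it equals $k_0(t-t')+O(\rho_i)$. Both errors are $O(S^{-4})$. Therefore
\begin{equation}\label{obs}
Y_i(t)=S^{4i}\widetilde V(t)+(k_0*\widetilde V)(t)+O(S^{-2}),\qquad i=1,2.
\end{equation}

{\it Step 2. The penalty.} For a nonempty set $\Sigma\subset\R$, let $p_\Sigma:\R\to[0,1]$ be smooth, equal to $0$ within distance $1$ of $\Sigma$, and equal to $1$ at distance at least $2$. Mollifying an indicator function gives such a $p_\Sigma$ with derivative bounded by an absolute constant. Put
$$\Sigma=S^5\{-S,\dots,S\},\qquad\Sigma_t=\{S^4F_t(Z,\omega)+Z:\ Z\in\Z,\ |Z|\le S^2,\ \omega\in\Omega\},$$
$$\Pi(u)=\Pi_0(u)+\sum_{t=0}^{S-1}\Big[p_\Sigma\big(S^{-3}Y_2(t)\big)+p_{\Sigma_t}\big(Y_1(t)\big)\Big].$$

Suppose $\Pi(u)<1$. Then there are integers $V(t)\in[-S,S]$ with
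\begin{equation}\label{near}
|S^{-8}Y_2(t)-V(t)|\le2S^{-5}.
\end{equation}
By \eqref{obs}, $|\widetilde V-V|\le3S^{-5}$, and so
$$Y_1(t)=S^4V(t)+(k_0*V)(t)+O(S^{-1}).$$
This number is within $2$ of some $S^4F_t(Z(t),\omega(t))+Z(t)\in\Sigma_t$. Both $|Z|$ and $|k_0*V|$ are at most $S^2$. Hence the multiples of $S^4$ agree, and \eqref{loop} holds.

Conversely, given $\alpha\in\Omega^d$, choose $\omega$ with $\omega(\sigma_i)=\alpha_i$. Recursively let $Z(t)$ be an integer nearest to $(k_0*V)(t)$, and let $V(t)=F_t(Z(t),\omega(t))$. Let $u_\alpha$ be the indicator function of
$$\bigcup_{t=0}^{S-1}\big[t,\ t+\mu(S+V(t))\big]\subset\mathcal W.$$
Then $\widetilde V=V$, and \eqref{obs} gives both $\Pi(u_\alpha)=0$ and \eqref{near}.

\medskip
{\it Step 3. The costs.} Choose smooth functions $\theta^x_{ij}:\R\to[-1,1]$, with derivatives bounded by an absolute constant, as follows. Within distance $\frac14$ of an integer $V$ with $\mathcal D(V)=(\omega,\omega')$, the function equals $x(i,\omega)x(j,\omega')$. Put
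$$I_x(u)=2\Pi(u)+\frac1{d^2}\Big(\sum_{i,j=1}^d\theta^x_{ij}\big(S^{-8}Y_2(\tau_{ij})\big)-1\Big).$$
If $\Pi(u)\ge1$, then $I_x(u)\ge0$. If $\Pi(u)<1$, then Step 2 and Proposition \ref{feedback} give $I_x(u)=2\Pi(u)+g_d(x_\alpha)\ge0$, where $\alpha_i=\omega(\sigma_i)$. In the same way, $I_x(u_\alpha)=g_d(x_\alpha)$.

Apart from $2\Pi_0$, the functional $I_x$ is a sum of smooth instant costs with total Lipschitz constant at most $S^C$. To treat $\Pi_0$, integrate by parts and use Abel's formula
$$\int_0^su(t)\,dt=\frac1{\Gamma(\beta)\Gamma(1-\beta)}\int_0^s\frac{y(t)}{(s-t)^\beta}\,dt.$$
This gives $\Pi_0(u)=\int_0^Se(t)y(t)\,dt$ for a fixed function $e$ with $\|e\|_1\le CS^2/\eta$. The trajectories are uniformly $\beta$-H\"older continuous. Hence $\Pi_0$ is approximated within $d^{-4}/16$, uniformly in $u$, by a finite sum $\sum_le_ly(t_l)$ with $t_l>0$ and $\sum_l|e_l|\le\|e\|_1$. Make this replacement, return to $[0,1]$, merge equal instants, and divide by $G=S^C$ with $C$ large enough. The result is a cost $J_x\in\cJ$.
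\end{proof}

\section{Complete Multiplier Rules}

For the upper bound we use the following hypothesis, which \eqref{abel} satisfies.

\medskip
{\bf(H)} The generator $f=f(s,y,u)$ is measurable and independent of $t$. Moreover, $|f|\le1$ and $|f(s,y,u)-f(s,y',u)|\le|y-y'|$.

\medskip
Under (H), equation \eqref{state} has a unique solution $y^u$ for every control $u$; see \cite[Section 3]{LY}. The bound on $f$ gives $|y^u(t)-y^u(t')|\le2|t-t'|^\beta/\beta$.

\subsection{The size of a complete rule for fractional equations}

\begin{theorem}\label{main}
Let $\beta\in(0,1)$. The following hold for all sufficiently small $\e>0$.

{\rm(i)} For the Abel equation \eqref{abel}, $r(\e)\ge\exp(c\log^3(1/\e))$, where $c=c(\beta)>0$.

{\rm(ii)} Under {\rm(H)}, $r_+(\e)\le\exp(C\log^3(1/\e))$, where $C=C(\beta,n)$.

If instead $\beta=1$, then {\rm(H)} implies $r_+(\e)\le\e^{-C(n)}$ for small $\e$.
\end{theorem}

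\begin{proof}
{\it Step 1. The lower bound.} Take $b$ large and use Proposition \ref{embed}. Let $E$ be an $\e$-complete rule of size $r$, where $G\e\le d^{-4}/4$. Let $\Lambda_x$ be a multiplier for $J_x$. Then
$$\big|g_d(x_\alpha)-\inf I_x-\tr(G\Lambda_xE(u_\alpha))\big|\le\tfrac12d^{-4}.$$
Since $\inf I_x\ge0$, Lemma \ref{lrs} applies to the block diagonal matrices
$$P_\alpha=E(u_\alpha)\oplus1,\qquad Q_x=G\Lambda_x\oplus\inf I_x.$$
It gives $r+1\ge2^{bd/4}\ge2^{cb^3}$. The condition $G\e\le d^{-4}/4$ holds for $b=\lfloor c'\log(1/\e)\rfloor$, if $c'=c'(\beta)>0$ is small. This proves (i).

\medskip
{\it Step 2. Counting the memories.} From now on constants may also depend on $n$. For a control $u$ and $\tau\in[0,1]$, put
$$\mathfrak m^u_\tau(t)=\int_0^\tau\frac{f(s,y^u(s),u(s))}{(t-s)^{1-\beta}}\,ds,\qquad t\ge\tau.$$
Its components extend holomorphically to $\operatorname{Re}t>\tau$, where they are bounded by $1/\beta$. On an interval $[\tau+a,\tau+2a]$, Cauchy's estimate bounds the $j$th term of their Taylor series at the midpoint by $3^{-j}/\beta$. For small $\eta>0$, the function on this interval is therefore specified within $\eta/2$ by $O(\log(1/\eta))$ coefficients of $O(\log(1/\eta))$ bits each.

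On $[\tau,\tau+c\eta^{1/\beta}]$ the function is within $\eta/4$ of a constant. The rest of $[\tau,1]$ is covered by $O(\log(1/\eta))$ intervals of the above kind. Hence $\sU$ has a partition into at most $\exp(C\log^3(1/\eta))$ classes such that, within a class, the functions $\mathfrak m^u_\tau$ differ by at most $\eta$ on $[\tau,1]$. If $\beta=1$ these functions are constant, and $\eta^{-C}$ classes are enough.

\medskip
{\it Step 3. A finite graph.} Let $\tau_i=i/M$ for $0\le i\le M$. The vertices in layer $i$ are the nonempty classes at time $\tau_i$, with a single class at time $0$. Join two classes in consecutive layers when they intersect. Every control $u$ then determines a path $\gamma(u)$ from the first layer to the last.

For a vertex $v$ in layer $i$, let $\widehat y_v$ be the state at time $\tau_i$ of one fixed control in $v$. Given $J\in\cJ$, put
$$\widehat h(v)=\sum_{j:\,\lfloor Mt_j\rfloor=i}h^j(\widehat y_v),\qquad\widehat J(\gamma)=\sum_{v\in\gamma}\widehat h(v).$$
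Since $y^u(\tau_i)=\mathfrak m^u_{\tau_i}(\tau_i)$, we have
\begin{equation}\label{path}
|J(u)-\widehat J(\gamma(u))|\le\eta+CM^{-\beta}.
\end{equation}

Conversely, let $\gamma=(v_0,\dots,v_M)$ be a path, and choose $u_i\in v_i\cap v_{i+1}$. Put $u=u_i$ and $\widetilde y=y^{u_i}$ on $[\tau_i,\tau_{i+1})$, with the last interval closed. At each junction the memories of the two controls differ by at most $\eta$. Summing these differences gives
$$\Big|\widetilde y(t)-\int_0^t\frac{f(s,\widetilde y(s),u(s))}{(t-s)^{1-\beta}}\,ds\Big|\le M\eta.$$
Thus $|\widetilde y-y^u|(t)\le M\eta+\int_0^t(t-s)^{\beta-1}|\widetilde y-y^u|(s)\,ds$, and Gronwall's inequality gives $\sup|\widetilde y-y^u|\le CM\eta$. Also $|\widetilde y(\tau_i)-\widehat y_{v_i}|\le\eta$. Hence $|J(u)-\widehat J(\gamma)|\le C(M\eta+M^{-\beta})$. Together with \eqref{path}, this yields
\begin{equation}\label{values}
|\inf J-\min\widehat J|\le C(M\eta+M^{-\beta}).
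\end{equation}

\medskip
{\it Step 4. The multipliers.} Let $\mathcal V(v)$ be the least cost of a path from $v$ to the last layer, including $\widehat h(v)$. For an edge $(v,v')$, put
$$\lambda_{vv'}=\widehat h(v)+\mathcal V(v')-\mathcal V(v)\ge0.$$
The sum of these numbers along a full path $\gamma$ is $\widehat J(\gamma)-\min\widehat J$. Let $E(u)$ be the diagonal matrix indexed by the edges, with entry $1$ on the edges of $\gamma(u)$ and $0$ elsewhere. It does not depend on $J$. By \eqref{path} and \eqref{values}, it is $\e$-complete when $M=\lceil C\e^{-1/\beta}\rceil$ and $\eta=c\e/M$. Step 2 bounds the number of edges as required, both for $\beta<1$ and for $\beta=1$.
\end{proof}

\subsection{Special cases}

We consider three kinds of optimality conditions for the Abel equation.

\medskip
{\it 1. The maximum principle with convex costs.} Suppose all $h^j$ are convex. By Liapunov's theorem the set of vectors $(y(t_1),\dots,y(t_m))$ is compact, so an optimal control exists and \eqref{pmp} holds. Use a mesh of width $\Delta$ in time and in space. The functions $\pi^\pm$ are within $C\Delta^\beta$ in $L^1$ of nonnegative step functions on this mesh. The $B_j$ are nonnegative and have total Lipschitz constant at most $2$. Hence, up to an error $C\Delta^\beta$, the right side of \eqref{pmp} is a nonnegative combination of the functionals
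$$\int_{i\Delta}^{(i+1)\Delta}u\,ds,\qquad\int_{i\Delta}^{(i+1)\Delta}(1-u)\,ds,\qquad\one_{[l\Delta,(l+1)\Delta)}(y(i\Delta)).$$
So the maximum principle gives a diagonal rule of size $O(\e^{-2/\beta})$ that satisfies \eqref{cert} for all convex costs in $\cJ$.

\medskip
{\it 2. Linear and semidefinite relaxations.} Let $\mathcal F$ be the intersection of $\bS^r_+$ with an affine subspace, and let $E:\sU\to\mathcal F$. Both are to be independent of the cost. Suppose each $J\in\cJ$ is represented by an affine function $\mathcal L_J$ with
$$|\mathcal L_J(E(u))-J(u)|\le\e\quad\forall u\in\sU,\qquad\inf_{\mathcal F}\mathcal L_J\ge\inf J-\e.$$
Then $r\ge\exp(c\log^3(1/\e))$ for small $\e$. Indeed, Slater's condition holds in the smallest face of $\bS^r_+$ containing $\mathcal F$. Duality therefore gives $\Lambda\in\bS^r_+$ with $\mathcal L_J-\inf_{\mathcal F}\mathcal L_J=\tr(\Lambda\,\cdot)$ on $\mathcal F$. Thus $E$ is $2\e$-complete, and Theorem \ref{main} applies.

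\medskip
{\it 3. Conditions of higher order.} Fix at most $\e^{-a}$ functionals of the control, each taking at most $\e^{-a}$ values. Rounded values of the state, or of its moments, are examples. Let $\mathcal H_p$ be the span of all functions of at most $p$ of these functionals. Suppose that, for every $J\in\cJ$, the function $J-\inf J$ is within $\e$ of a sum of squares of elements of $\mathcal H_p$. If $e(u)$ is the vector of values of a basis of $\mathcal H_p$, then $e(u)e(u)^\top$ is an $\e$-complete rule of size at most $\e^{-2ap}$. Hence, for small $\e$,
$$p\ge\frac ca\log^2(1/\e).$$
In particular, no fixed order is enough.

\subsection{Generators depending on $t$}

The equations of \cite{LY} are more general than fractional equations, because the generator may depend on $t$. Theorem \ref{main}(ii) does not extend to them.

\begin{proposition}\label{general}
Let $\beta\in(0,1)$ and let $l\ge1$ be an integer. There is $a\in C^l([0,1]^2)$ such that the scalar equation \eqref{state} with $f=a(t,s)u$ and $U=\{0,1\}$ satisfies
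$$\exp(\e^{-c})\le r(\e)\le r_+(\e)\le\exp(\e^{-C})$$
for all small $\e$. Here $c,C>0$ depend on $\beta$ and $l$.
\end{proposition}

\begin{proof}
For each odd $d\ge3$, take a set $\Omega$ with $|\Omega|=d^{20}$, and let $p,q$ range over $\{1,\dots,d\}\times\Omega$. In the first third of $(\frac1{d+1},\frac1d)$, choose smooth probability densities $\xi_p$ with disjoint supports. In the last third, choose smooth functions $\zeta_{pq}$ with disjoint supports, and points $t_{pq}$ with $\zeta_{pq}(t_{pq})=1$. All these functions can be given $C^l$ norms at most $d^C$. For a sufficiently large $C_4=C_4(\beta,l)$, the function
$$a_d(t,s)=d^{-C_4}|t-s|^{1-\beta}\sum_{p,q}\zeta_{pq}(t)\big(\xi_p(s)+\xi_q(s)\big)$$
has $C^l$ norm at most $d^{-2}$. Put $a=\sum_da_d$.

Fix a large odd $d$, and let $x(p)=2\int\xi_pu\,ds-1\in[-1,1]$. Every $x\in X$ arises from some control $u_x$. For every control,
$$y(t_{pq})=\tfrac12d^{-C_4}\big(x(p)+x(q)+2\big).$$
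Thus $x(p)x(q)$ is a sum of quadratic functions of $y(t_{pq})$, $y(t_{pp})$ and $y(t_{qq})$. We extend these functions affinely outside the ranges attained. There is then a number $G\le d^C$ such that, for each $\alpha\in\Omega^d$, some $J_\alpha\in\cJ$ satisfies
$$GJ_\alpha(u)=d^{-2}\Big(d-1+\sum_{i\ne j}x(i,\alpha_i)x(j,\alpha_j)\Big).$$
The right side is multilinear and equals $g_d(x_\alpha)$ on $X$. Hence $\inf J_\alpha=0$.

Let $E$ be an $\e$-complete rule with $G\e\le d^{-4}/2$, and let $\Lambda_\alpha$ be a multiplier for $J_\alpha$. Lemma \ref{lrs}, with $P_\alpha=G\Lambda_\alpha$ and $Q_x=E(u_x)$, shows that its size is at least $d^{5d}$. We may take $d\ge\e^{-c}$, which proves the lower bound.

For the upper bound, the trajectories are uniformly bounded and uniformly $\beta$-H\"older continuous. So $\sU$ has a partition into at most $\exp(\e^{-C})$ classes, within each of which the trajectories differ by at most $\e$. Use the indicator functions of these classes as a diagonal rule. The multiplier of a class is the infimum of $J-\inf J$ over that class.
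\end{proof}

\section{Concluding Remarks}

For the Abel equation, we have determined the size of a complete multiplier rule up to the constant in the exponent. The following points describe the scope of this result.

\medskip
$\bullet$ The lower bound needs no nonlinearity in the state equation, no running cost and no singular weight. It also holds for the convex control domain $U=[0,1]$. The only change is in Step 1 of Proposition \ref{embed}, where the integral of $u$ outside the intervals replaces the measure of a set.

\medskip
$\bullet$ A rule must serve all costs in $\cJ$, as the maximum principle does. For a single cost, a rule of size one always exists. The number of instants in our examples grows as $\e\to0$, and we make no claim for a bounded number of instants. Exact infinite dimensional conditions, such as those in \cite{Gom}, are not excluded. The theorem bounds the size of any discretization of them that has the form \eqref{cert}.

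\medskip
$\bullet$ We have not determined whether $\log r(\e)/\log^3(1/\e)$ has a limit for the Abel equation, nor the best exponent in Proposition \ref{general}.

\end{document}
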